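# The conditional moment algorithm for log-concave objective functions: proximal structure, sharp rates and the role of ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conditional moment algorithm of Wang et al. seeks the maximum of a non-negative function $G$ on $\mathbb R^n$ by moving repeatedly to the centre of gravity of the ball of prescribed mass around the current point. We prove that, for every mass, this step is nonexpansive and is the proximal map of a convex function, provided that $G$ is bounded and integrable and $G^{-2/(2n-1)}$ is convex. The exponent is sharp, and the class contains all integrable log-concave functions, smooth or not. With exact integrals, the whole sequence then converges from every initial point. For log-concave $G$ and mass fraction $\theta$, the second conditional moment, which the algorithm decreases, is within a factor $1+\varepsilon$ of its minimum after $O(\theta^{-2}\varepsilon^{-1})$ steps. This order is optimal, and the bound does not depend on the dimension, the function or the initial point. For strongly log-concave $G$ we obtain a global linear rate, which persists up to an explicit error under bounded perturbations of $\log G$. Finally, for $n\ge2$, every symmetric convex neighbourhood other than an ellipsoid produces attracting fixed points of arbitrarily poor value for suitable smooth concave objectives.

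## 1. Introduction

Many optimization problems in statistics and engineering have objective functions that can be evaluated but not differentiated. We consider the problem
$$\max_{x\in\mathbb R^n}G(x),\tag{1}$$
where $G\ge0$. A constraint $x\in D$ is expressed by setting $G=0$ outside $D$.

Newton and quasi-Newton methods need derivatives and can be sensitive to the initial value. Wang et al. [20] proposed to use local integrals instead. Their iteration is
$$x^{k+1}=\frac1\alpha\int_{B(x^k,d^k)}y\,G(y)\,dy,\qquad\text{where}\quad\int_{B(x^k,d^k)}G(y)\,dy=\alpha.\tag{2}$$
The mass $\alpha$ is prescribed, and the radius adapts to it. In their experiments the method was insensitive to the initial value, handled both flat and steep peaks, and passed over local optima. Their theory concerns smooth functions and sufficiently small masses. It gives ascent away from the critical points and, for unimodal functions, the existence of a sequence of masses along which the iterates converge. It gives no explicit bound on the number of steps.

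The iteration also belongs to the family of mean shift methods, whose nearest-neighbour form goes back to Fukunaga and Hostetler [9]. Chazal, Cohen-Steiner and Mérigot [5] related that form to the gradient of the squared distance to a measure. They proved that this function is semiconcave, which yields descent but not global optimality. Convergence and consistency of mean shift with a kernel of given bandwidth are studied in [3,21]. Derivative-free methods based on Gaussian averages are analysed in [2,8].

Two known results are close to ours. For a fixed Gaussian window, the conditional mean is a proximal map [10], and it is nonexpansive when $G$ is log-concave. When $G$ is constant on a convex set, the piece of mass in (2) is the Wasserstein projection of a point mass onto a density constraint [7]. Nonexpansiveness of such projections in special cases is proved in [1]. That approach rests on displacement convexity [13], and so on inequalities of Brunn–Minkowski type. By Borell's theorem [4], these require $G^{-1/n}$ to be convex.

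In this paper we give a global and quantitative theory of the unmodified iteration (2), without smoothness assumptions.

- If $G$ is bounded and integrable and $G^{-2/(2n-1)}$ is convex, then (2) is a proximal point method [14,19] for every mass (Theorem 3.1). This goes beyond Borell's range, and the exponent cannot be increased (Theorem 4.1).
- In this class the whole sequence converges from every initial point, with an explicit lower bound on $G(x^k)$ (Theorem 3.2).
- For log-concave $G$ and small $\theta,\varepsilon$, the worst-case number of steps needed to minimize the second conditional moment to relative accuracy $\varepsilon$ has order exactly $\theta^{-2}\varepsilon^{-1}$, in every dimension (Theorems 3.3 and 4.2). Here $\theta=\alpha/\int G$.
- For strongly log-concave $G$ the step is a global contraction (Theorem 3.4). Local optima created by a bounded perturbation of $\log G$ cannot stop the iterates outside an explicit ball (Theorem 3.5).
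- For $n\ge2$, ellipsoids are the only symmetric convex neighbourhoods for which the guarantee on the limiting value holds for all concave objectives (Theorem 4.3). In particular it fails for boxes.

All our counts refer to steps of (2) with exact integrals. We do not claim that the method needs fewer function evaluations than cutting methods such as [18].

Section 2 describes the algorithm and fixes the notation. Section 3 proves the positive results. Section 4 shows by examples that they are sharp and compares balls with other neighbourhoods. Section 5 concludes.

## 2. The conditional moment algorithm

### 2.1. The basic idea

Regard $G$ as a mass density. Among all pieces of mass $\alpha$, the ball around $x$ has the least moment of inertia about $x$. Among all points, the centre of gravity of a piece is the one about which that piece has the least moment of inertia. So (2) is an alternating minimization. We shall show that the function it minimizes is convex.

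The reason is geometric: the centres of gravity of two balls of equal mass are no farther apart than the centres of the balls. A line meets a ball in an interval whose midpoint is the orthogonal projection of the centre. This allows us to reduce the statement to one dimension.

It is essential that the mass is fixed rather than the radius. Let $G$ be the indicator of $[0,1]\times[0,\eta]$. As $\eta\to0$, its centre of gravity on the unit disc around $(0,s)$, $0<s<1$, tends to $(\frac12\sqrt{1-s^2},0)$. Thus the fixed-radius step has no uniform Lipschitz bound over log-concave functions.

### 2.2. The method

Throughout, $G\ge0$ is bounded and measurable, and
$$0<\alpha<\alpha^*:=\int G<\infty.$$
Let $\omega_n$ be the volume of the unit ball, and put
$$M=\sup G,\qquad\theta=\frac{\alpha}{\alpha^*},\qquad\rho=\Big(\frac{\alpha}{\omega_nM}\Big)^{1/n}.$$

Let $d(x)$ be the least radius for which the closed ball $B_x=B(x,d(x))$ has mass $\alpha$. Let $\nu_x=G1_{B_x}/\alpha$ be the conditional density. The first and second conditional moments are
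$$T(x)=\int y\,\nu_x(y)\,dy,\qquad V(x)=\int|y-x|^2\nu_x(y)\,dy.\tag{3}$$
The function $\sqrt V$ is the distance to a measure of [5]. We write $V_*=\inf V$. These definitions also apply to any finite measure that gives zero mass to all spheres.

We call $G$ **admissible** if $G^{-2/(2n-1)}$ is a convex function with values in $(0,\infty]$. If $G^{-p}$ is convex, then so is $G^{-p'}$ for $p'\ge p>0$. If $G$ is log-concave, then $G^{-p}$ is convex for all $p>0$. Hence log-concave functions are admissible. This includes non-negative concave functions on a convex body, extended by zero. The multivariate Student densities are admissible as well.

### 2.3. The algorithm

Choose any $x^0\in\mathbb R^n$ and any $\alpha\in(0,\alpha^*)$.

**Step 1.** Find the radius $d(x^k)$.

**Step 2.** Set $x^{k+1}=T(x^k)$ and return to Step 1.

**Remark.** As in [20], one may subtract a constant from the objective and keep the positive part. By a *restart* at $x$ we mean the replacement of $G$ by $(G-G(x))_+$, with the same mass fraction $\theta$. Restarts are used only in Corollary 3.1(b).

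## 3. Theoretical properties of the method

### 3.1. Nonexpansive property

We begin with two lemmas that need no concavity. The first allows us to pass to limits.

**Lemma 3.1.** *Let $\mu_j\to\mu$ weakly, where all measures are finite and give zero mass to spheres. Let $0<\alpha<\mu(\mathbb R^n)$ and $x_j\to x$. Then the corresponding moments satisfy $T_j(x_j)\to T(x)$ and $V_j(x_j)\to V(x)$. In particular, $T$ and $V$ are continuous.*

**Proof.** Some ball has $\mu$-mass greater than $\alpha$, so the radii $d_j(x_j)$ are bounded for large $j$. Suppose that they tend to $d$ along a subsequence. Since $\mu(\partial B(x,d))=0$, the $\mu_j$-integral of any continuous function over $B(x_j,d_j(x_j))$ tends to its $\mu$-integral over $B(x,d)$. In particular $B(x,d)$ has mass $\alpha$, so it differs from $B_x$ by a $\mu$-null set. All subsequential limits are therefore $T(x)$ and $V(x)$. □

The second lemma is the semiconcavity property of [5].

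**Lemma 3.2.** *The function $V$ is continuously differentiable, and*
$$\nabla V(x)=2(x-T(x)),\qquad V(T(x))\le V(x)-|x-T(x)|^2.\tag{4}$$
*The function $\Psi(x)=\frac12(|x|^2-V(x))$ is convex with gradient $T$. Moreover, $V$ attains its minimum.*

**Proof.** For a probability density $\nu\le G/\alpha$, the product $(|y-x|^2-d(x)^2)(\nu(y)-\nu_x(y))$ is non-negative. Hence $V(x)\le\int|y-x|^2\nu$. Applying this at $x'$ with $\nu=\nu_x$ gives
$$V(x')\le V(x)+2(x-T(x))\cdot(x'-x)+|x'-x|^2.\tag{5}$$
The gradient formula follows from (5), the same inequality with $x$ and $x'$ exchanged, and the continuity of $T$. The choice $x'=T(x)$ gives the inequality in (4). Also, (5) says that $\Psi(x')\ge\Psi(x)+T(x)\cdot(x'-x)$, so $\Psi$ is convex.

Finally, choose $R$ so that the mass outside $B(0,R)$ is at most $\alpha/2$. Then $V(x)\ge\frac12(|x|-R)^2$ for $|x|\ge R$, so the minimum is attained. □

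Next we treat one dimension.

**Lemma 3.3.** *Let $\varphi\ge0$ be a bounded function on $\mathbb R$ with bounded support, and let $\varphi^{-2}$ be convex. Let $I_1,I_2$ be bounded intervals with midpoints $c_1,c_2$ and with the same $\varphi$-mass $a>0$. Then*
$$\Big|\int_{I_1}t\varphi(t)\,dt-\int_{I_2}t\varphi(t)\,dt\Big|\le a\,|c_1-c_2|.\tag{6}$$
*If instead $\varphi^{-2}$ is finite and strictly concave on an open interval containing the closures of $I_1$ and $I_2$, and $c_1\ne c_2$, then the strict reverse inequality holds.*

**Proof.** The support of $\varphi$ is an interval, and $\varphi$ is positive and continuous in its interior. Let $Q$ be the inverse of $t\mapsto\int_{-\infty}^t\varphi$ on the support. Up to endpoints, $I_j$ meets the support in $[Q(s_j),Q(s_j+a)]$ for some $s_j$. If $s_1=s_2$, the left side of (6) vanishes. So assume that $s_1<s_2$, and put
$$P(s)=\int_s^{s+a}Q(r)\,dr,\qquad c(s)=\frac{Q(s)+Q(s+a)}2.$$
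Then $P(s_j)=\int_{I_j}t\varphi$. The interval $I_1$ can extend beyond the support only on the left, and $I_2$ only on the right. Hence $c_1\le c(s_1)$ and $c(s_2)\le c_2$.

For $s_1<s<s_2$, let $u=1/\varphi(Q(s))$ and $v=1/\varphi(Q(s+a))$. Then
$$P'(s)=Q(s+a)-Q(s)>0,\qquad c'(s)=\frac{u+v}2.$$
The function $\varphi^{-2}$ lies below its chord on $[Q(s),Q(s+a)]$. Therefore
$$a\ge P'(s)\int_0^1\frac{dr}{\sqrt{(1-r)u^2+rv^2}}=\frac{2P'(s)}{u+v}=\frac{P'(s)}{c'(s)}.\tag{7}$$
Integrating $0<P'\le ac'$ over $[s_1,s_2]$ proves (6).

In the strictly concave case, restrict $\varphi$ to the given interval. Then $c_j=c(s_j)$, and the inequality in (7) is strictly reversed. □

To pass to $\mathbb R^n$ we use the localization lemma of Lovász and Simonovits [11, Lemma 2.5]. It states that if $F_+,F_-$ are lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals, then there are points $y_0,y_1$ and an affine function $\ell:[0,1]\to[0,\infty)$ such that
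$$\int_0^1\ell(t)^{n-1}F_\pm((1-t)y_0+ty_1)\,dt>0\quad\text{for both signs.}\tag{8}$$
The conclusion also holds for bounded, compactly supported functions that are continuous almost everywhere. Indeed, the lower semicontinuous envelope of such a function lies below it and equals it almost everywhere.

We can now prove the main structural result.

**Theorem 3.1.** *If $G$ is admissible, then for every $\alpha\in(0,\alpha^*)$,*
$$|T(x_1)-T(x_2)|\le|x_1-x_2|\qquad(x_1,x_2\in\mathbb R^n).\tag{9}$$
*The function $V$ is convex. Moreover, there is a lower semicontinuous convex function $\psi$ such that*
$$T(x)=\arg\min_y\Big\{\psi(y)+\frac12|y-x|^2\Big\},\qquad\psi(T(x))=\frac12\operatorname{tr}\operatorname{Cov}(\nu_x).\tag{10}$$

**Proof.** Write $B_j=B_{x_j}$, $\chi=1_{B_1}-1_{B_2}$ and $\delta=|x_1-x_2|$. Let $\lambda=\max\{|y|:y\in B_1\cup B_2\}$. If (9) fails, there is a unit vector $\xi$ with $\int(\xi\cdot y)\chi G>\alpha\delta$. Since $\int\chi G=0$, both functions
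$$F_\pm(y)=\big[(\xi\cdot y\pm\lambda)\chi(y)-\delta1_{B_1}(y)\big]G(y)$$
have positive integrals. They are continuous outside two spheres and the boundary of the convex set $\{G>0\}$, so (8) applies. Since $\min(F_+,F_-)\le0$ at every point, we have $y_0\ne y_1$.

Parametrize the line through these points by $y=y_0+t\zeta$, with $|\zeta|=1$. Let $\varphi=\ell^{n-1}G$ on the segment $[y_0,y_1]$, and $\varphi=0$ on the rest of the line. With $W=G^{-2/(2n-1)}$ we have, on the segment,
$$\varphi^{-2}=\frac{W^{2n-1}}{\ell^{2n-2}}.$$
The function $(u,v)\mapsto v(u/v)^{2n-1}$ is convex on $(0,\infty)^2$ and increasing in $u$. As $W$ is convex and $\ell$ is affine, $\varphi^{-2}$ is convex.

The line meets $B_j$ in an interval $I_j$, possibly empty, centred at $c_j=\zeta\cdot(x_j-y_0)$. Thus $|c_1-c_2|\le\delta$. Put $a_j=\int_{I_j}\varphi$. The two inequalities (8) give
$$\int_{I_1}(\xi\cdot y)\varphi\,dt-\int_{I_2}(\xi\cdot y)\varphi\,dt>\delta a_1+\lambda|a_1-a_2|.\tag{11}$$

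Shrink the heavier interval about its midpoint until both intervals have mass $a=\min(a_1,a_2)$. This changes the left side of (11) by at most $\lambda|a_1-a_2|$. If $a=0$, the new left side is zero. Otherwise it is $\xi\cdot\zeta$ times the difference of the first moments, and is at most $a|c_1-c_2|$ by Lemma 3.3. In both cases it is at most $\delta a_1$. This contradicts (11) and proves (9).

By (9), the map $\nabla V=2(\mathrm{id}-T)$ is monotone, so $V$ is convex. The rest is Moreau's argument [14]. Let $\Psi^*$ be the convex conjugate of $\Psi$, and define
$$\psi(y)=\Psi^*(y)-\frac12|y|^2=\frac12\sup_z\{V(y+z)-|z|^2\}.$$
This is a supremum of continuous convex functions of $y$. The minimizers in (10) are the maximizers of $x\cdot y-\Psi^*(y)$. They form the set $\partial\Psi(x)=\{T(x)\}$. Finally,
$$\psi(T(x))=x\cdot T(x)-\Psi(x)-\tfrac12|T(x)|^2=\tfrac12\big(V(x)-|x-T(x)|^2\big),$$
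which is half the trace of the covariance of $\nu_x$. □

### 3.2. Convergence of the method

The next theorem shows that the whole sequence converges, and bounds the objective value at every iterate.

**Theorem 3.2.** *Let $G$ be admissible and let $x^0$ be arbitrary.*

*(a) The fixed points of $T$ are exactly the minimizers of $V$. The sequence $x^k$ converges to such a point $x^*$, the distance $|x^k-x^*|$ is non-increasing, and*
$$V(x^k)-V_*\le\frac{|x^0-x^*|^2}{k}\qquad(k\ge1).\tag{12}$$

*(b) Let $0\le\varepsilon<1$, and suppose that $\{G\ge(1-\varepsilon)M\}$ contains a ball of mass at least $\alpha$. Then $G(x^*)\ge(1-2\varepsilon)M$, and*
$$\frac{G(x^k)}M\ge1-2\varepsilon-\frac{(n+2)|x^0-x^*|^2}{\rho^2k}\qquad(k\ge1).\tag{13}$$

**Proof.** (a) The first claim follows from (4) and the convexity of $V$. Let $z$ be any minimizer. Convexity gives
$$V(x^k)-V_*\le2(x^k-x^{k+1})\cdot(x^k-z).\tag{14}$$
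Adding the inequality in (4), we obtain
$$V(x^{k+1})-V_*\le|x^k-z|^2-|x^{k+1}-z|^2.$$
So the distance to each minimizer is non-increasing. Since $V(x^k)$ is non-increasing, summation gives $V(x^k)-V_*\le|x^0-z|^2/k$. The bounded sequence $x^k$ thus has a cluster point $x^*$ that minimizes $V$. Taking $z=x^*$ proves convergence and (12).

(b) Let $\mu=G\,dy$. Then
$$V(x)=\frac1\alpha\int_0^\infty\big(\alpha-\mu(B(x,s))\big)_+\,2s\,ds.\tag{15}$$
If $\mu(B(x,s))$ is replaced by $tM\omega_ns^n$, the right side equals $v\,t^{-2/n}$, where $v=n\rho^2/(n+2)$. Evaluating $V$ at the centre of the ball in the hypothesis therefore gives
$$V_*\le v(1-\varepsilon)^{-2/n}.$$

For any $x$, the set $\{G>G(x)\}$ is convex and does not contain $x$. It lies in a closed half-space whose boundary passes through $x$. Hence $\mu(B(x,s))\le\frac12(M+G(x))\omega_ns^n$, and
$$V(x)\ge v\Big(\frac{1+G(x)/M}2\Big)^{-2/n}\ge v.\tag{16}$$
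With $\gamma=V(x)-V_*$, the two bounds yield
$$\frac{1+G(x)/M}2\ge(1-\varepsilon)\Big(1+\frac\gamma v\Big)^{-n/2}\ge1-\varepsilon-\frac{n\gamma}{2v}.$$
Now take $x=x^*$, or take $x=x^k$ and use (12). □

For concave objectives this gives bounds that involve no Lipschitz or curvature constant. They do not depend on how flat or steep the peak is.

**Corollary 3.1.** *Let $G$ be continuous, concave and non-negative on a convex body $D$, and zero outside $D$. Suppose that the diameter of $D$ is at most $\kappa$ times its inradius.*

*(a) If $0<\varepsilon\le\frac12$ and $\theta\le\frac12(2\varepsilon/\kappa)^n$, then for every initial point,*
$$G(x^{k+1})\ge(1-3\varepsilon)M\qquad\text{whenever}\quad k\ge4(n+2)\kappa^2\theta^{-2/n}/\varepsilon.$$

*(b) Suppose that the same bound $\kappa$ holds for all sets $\{y\in D:G(y)\ge c\}$ with $0\le c<M$. Take $\theta=\frac12(3\kappa)^{-n}$ and restart after every $1+\lceil864(n+2)\kappa^4\rceil$ steps, stopping if a maximizer is reached. After $j$ such rounds the original objective satisfies $M-G(x)\le2^{-j}M$.*

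**Proof.** (a) Let $r$ be the inradius and $\hat x$ a maximizer. By concavity, $\{G\ge(1-\varepsilon)M\}$ contains $(1-\varepsilon)\hat x+\varepsilon D$. So it contains a ball of radius $\varepsilon r$, whose mass is at least $\frac12M\omega_n(\varepsilon r)^n$. By the isodiametric inequality,
$$\alpha\le\theta M\omega_n(\kappa r/2)^n\le\tfrac12M\omega_n(\varepsilon r)^n.$$
Thus Theorem 3.2(b) applies.

Comparison with a cone gives $\alpha^*\ge M\operatorname{vol}(D)/(n+1)$. Hence $\rho\ge\theta^{1/n}r/2$. Both $x^1$ and $x^*$ belong to $D$, so $|x^1-x^*|\le\kappa r$. Apply (13) to the sequence starting at $x^1$.

(b) Each restarted objective is concave on its support, which is one of the stated level sets. Since $\theta^{-2/n}\le36\kappa^2$, part (a) with $\varepsilon=1/6$ shows that each round halves the gap. □

We now remove the dimension and the geometry from the rate for $V$. Let $G$ be log-concave. Let $\bar x$ be the mean of the probability density $G/\alpha^*$, and let $\sigma^2$ be the largest eigenvalue of its covariance matrix. Put
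$$h=\max\Big\{\frac{\rho^2}{n+2},\ \frac{\theta^2\sigma^2}{12}\Big\}.\tag{17}$$

Marginals of log-concave functions are log-concave [17]. We also use two standard bounds for a log-concave probability density $p$ on $\mathbb R$ with mean zero and variance $\tau^2$ (see [12, Section 5]):
$$p(t)\le\frac1\tau,\qquad p(t)\le\frac{C_0\tau}{t^2}.\tag{18}$$
The second is a weak form of exponential decay. Here and below, $c,C,C_0,C_1,C_2$ are positive absolute constants.

**Lemma 3.4.** *Let $G$ be log-concave. For every $x$, the largest eigenvalue of $\operatorname{Cov}(\nu_x)$ is at least $h$. In particular, $V_*\ge\theta^2\sigma^2/12$. If $x$ belongs to the range of $T$, then*
$$|x-\bar x|^2\le\frac{C_1\sigma}{\theta}\sqrt{V(x)}.\tag{19}$$

**Proof.** By (4) and (16), the trace of $\operatorname{Cov}(\nu_x)$ is at least $V(T(x))\ge n\rho^2/(n+2)$. This gives the first term in (17).

Next, $\nu_x\le\theta^{-1}G/\alpha^*$. In a direction in which $G/\alpha^*$ has variance $\sigma^2$, the marginal density of $\nu_x$ is at most $1/(\theta\sigma)$, by (18). Under this bound the variance is smallest for a uniform density, and so is at least $\theta^2\sigma^2/12$.

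For (19), put $s=|x-\bar x|$ and $u=\sqrt{V(x)}$. Since $x$ is the mean of a probability density bounded by $\theta^{-1}G/\alpha^*$, the Cauchy–Schwarz inequality gives $s^2\le\sigma^2/\theta$. This proves (19) when $u\ge\sigma/4$. If $s\le\sigma$, then (19) follows from $u\ge\theta\sigma/\sqrt{12}$.

In the remaining case $u<s/4$. Markov's inequality gives $\nu_x(B(x,2u))\ge3/4$. Let $p$ be the marginal of $G/\alpha^*$ in the direction $x-\bar x$, centred at its mean. Then
$$\frac{3\theta}4\le\int_{s-2u}^{s+2u}p(t)\,dt\le\frac{16C_0\sigma u}{s^2},$$
which is (19). □

**Theorem 3.3.** *There is an absolute constant $C$ with the following property. For every dimension, every log-concave $G$, every initial point and all $\theta,\varepsilon\in(0,1)$,*
$$V(x^k)\le(1+\varepsilon)V_*\qquad\text{whenever}\quad k\ge\frac{C}{\theta^2\varepsilon}.$$

**Proof.** Let $\delta_k=V(x^k)/V_*-1$. This sequence is non-increasing, and we may assume that it is positive. For $k\ge1$, both $x^k$ and $x^*$ belong to the range of $T$. By (19) and $\sigma\le\sqrt{12V_*}/\theta$,
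$$|x^k-x^*|^2\le C_2\,\theta^{-2}V_*\sqrt{1+\delta_k}.$$
By (4) and (14),
$$V_*(\delta_k-\delta_{k+1})\ge|x^k-x^{k+1}|^2\ge\frac{V_*^2\delta_k^2}{4|x^k-x^*|^2}.$$
It follows that
$$\delta_k-\delta_{k+1}\ge c\,\theta^2\min\{\delta_k^{3/2},\delta_k^2\}.$$

While $\delta_k\ge1$, convexity of $t^{-1/2}$ shows that $\delta_k^{-1/2}$ increases by at least $c\theta^2/2$ in each step. This phase lasts at most $1+2/(c\theta^2)$ steps, whatever the value of $\delta_1$. Afterwards $1/\delta_k$ increases by at least $c\theta^2$ in each step, and the result follows. □

**Remark.** By (9), quadrature errors of size at most $\eta$ per step change $x^k$ by at most $k\eta$. Also, $T$ is the unit gradient step for the convex function $V/2$, whose gradient is 1-Lipschitz by (5). Nesterov's extrapolation [15] therefore improves the order $1/k$ in (12) to $1/k^2$, with one evaluation of $T$ per step.

### 3.3. Results for strongly log-concave and multimodal functions

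We first record the infinitesimal form of Theorem 3.1. The inequalities (21) and (22) below are of Steklov and weighted Poincaré type. Closely related inequalities were obtained by $L^2$ methods in [6,16].

**Lemma 3.5.** *(a) If $G$ is positive and continuous, then $T$ is continuously differentiable. The matrix $DT(x)$ is symmetric and positive semidefinite, and*
$$\xi^{\mathsf T}DT(x)\xi=\frac1{\alpha\,d(x)}\min_{b\in\mathbb R}\int_{\partial B_x}(\xi\cdot y-b)^2G\,dS.\tag{20}$$

*(b) Let $H$ be positive and log-concave on $\mathbb R^n$. Let $B=B(x,d)$, $w(y)=\frac12(d^2-|y-x|^2)$ and $|\xi|=1$. Then*
$$\frac1d\min_b\int_{\partial B}(\xi\cdot y-b)^2H\,dS\le\int_BH\,dy,\tag{21}$$
$$\min_b\int_B(\xi\cdot y-b)^2H\,dy\le\int_BwH\,dy.\tag{22}$$

**Proof.** (a) For continuous $F$, the integral $\int_{B(x,d)}F$ is continuously differentiable in $(x,d)$. Its derivatives are $d^{-1}\int_{\partial B}(y-x)F\,dS$ and $\int_{\partial B}F\,dS$. Let $\tilde y$ be the centre of gravity of $G\,dS$ on $\partial B_x$. The implicit function theorem gives $\nabla d=(x-\tilde y)/d$. Hence
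$$DT(x)=\frac1{\alpha d}\int_{\partial B_x}y(y-\tilde y)^{\mathsf T}G\,dS=\frac1{\alpha d}\int_{\partial B_x}(y-\tilde y)(y-\tilde y)^{\mathsf T}G\,dS.$$

(b) The function $H(y)\exp(-\operatorname{dist}(y,B)^2)$ is positive, integrable and log-concave, and equals $H$ on $B$. Apply (9) and (20) to it with $\alpha=\int_BH$. This gives (21).

Now regard $H$ as a function on $\mathbb R^{n+2}$ that does not depend on the last two coordinates. Let $B'$ be the ball of radius $d$ around $(x,0)$ in that space. For continuous $F=F(y)$,
$$\int_{B'}F=2\pi\int_BwF,\qquad\int_{\partial B'}F\,dS=2\pi d\int_BF.$$
The first identity is Fubini's theorem, and the second is its derivative in $d$. So (21) in dimension $n+2$ is (22). □

We call $G$ **$m$-strongly log-concave**, with $m>0$, if $G(y)e^{m|y|^2/2}$ is log-concave. This allows kinks and convex constraints.

**Theorem 3.4.** *Let $G$ be $m$-strongly log-concave, and let $h$ be given by (17). Then*
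$$|T(x)-T(x')|\le q\,|x-x'|\quad\text{for all }x,x',\qquad q=\frac1{1+mh}.\tag{23}$$
*Hence $T$ has a unique fixed point $x^*$, and $|x^k-x^*|\le q^k|x^0-x^*|$ for every initial point.*

**Proof.** Suppose first that $G$ is positive everywhere. Fix $x$, let $w$ be as in Lemma 3.5 for the ball $B_x$, and put $h_x=\int w\,\nu_x$. By (22) and Lemma 3.4, $h_x\ge h$.

The function $H=Ge^{-mw}$ is log-concave and agrees with $G$ on $\partial B_x$. Thus (20) and (21) give
$$\|DT(x)\|\le\int e^{-mw}\nu_x.\tag{24}$$

Let $S(t)=\nu_x(\{w>t\})$ for $t\ge0$. Since $w$ is concave, $S$ is log-concave by Prékopa's theorem [17]. It has bounded support, $S(0)=1$ and $\int_0^\infty S=h_x$. The concave function $\log S(t)+t/h_x$ vanishes at zero. So $S(t)-e^{-t/h_x}$ is non-negative up to some point $t_0$ and non-positive afterwards, and its integral is zero. Therefore
$$\int_0^\infty e^{-mt}\big(S(t)-e^{-t/h_x}\big)dt=\int_0^\infty(e^{-mt}-e^{-mt_0})\big(S(t)-e^{-t/h_x}\big)dt\ge0.$$
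It follows that
$$\int e^{-mw}\nu_x=1-m\int_0^\infty e^{-mt}S(t)\,dt\le\frac1{1+mh_x}\le q.$$
This proves (23) for positive $G$.

In general, after a change on a null set that preserves $M$, we have $G=e^{-m|y|^2/2-g}$ with $g$ convex and lower semicontinuous. Take finite convex functions $g_j\uparrow g$, for instance Moreau envelopes. The corresponding functions $G_j$ are positive and $m$-strongly log-concave, and decrease to $G$. Their masses and covariance matrices converge by dominated convergence. Their maxima tend to $M$, because for $\eta>0$ the compact sets $\{G_j\ge M+\eta\}$ decrease and have empty intersection. So the constants (17) converge, and Lemma 3.1 completes the proof. □

The constant is sharp to first order for small masses. For $G=e^{-m|y|^2/2}$ and $x=0$, the function $H$ is constant and (24) is an equality. Thus $\|DT(0)\|=1-m\rho^2/(n+2)+O(\rho^4)$ as $\alpha\to0$.

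The next theorem gives a setting in which the algorithm provably passes over local optima. The objective need not be continuous, and may have any number of them.

**Theorem 3.5.** *Let $G$ be measurable, with*
$$e^{-\Delta}G_0\le G\le G_0,$$
*where $G_0$ is $m$-strongly log-concave and $\Delta\ge0$. Suppose that $\alpha_0=e^\Delta\alpha<\int G_0$. Let $z^*$ and $q$ be the fixed point and the constant of Theorem 3.4 for $G_0$ and the mass $\alpha_0$. Then the iterates for $G$ with mass $\alpha$ satisfy, for every initial point,*
$$|x^k-z^*|\le q^k|x^0-z^*|+\frac1{1-q}\sqrt{\frac{2\Delta}m}.\tag{25}$$

**Proof.** Let $T_0$ and $\nu_x^0$ refer to $G_0$ and $\alpha_0$. A ball of $G_0$-mass $\alpha_0$ has $G$-mass at least $\alpha$. Hence the ball defining $\nu_x^0$ contains $B_x$, and $\nu_x\le e^\Delta\nu_x^0$.

The function $(s,y)\mapsto e^{s\cdot y-|s|^2/(2m)}\nu_x^0(y)$ is log-concave. By Prékopa's theorem, $\log\int e^{s\cdot y}\nu_x^0-|s|^2/(2m)$ is concave in $s$, so it lies below its tangent plane at zero. With Jensen's inequality we obtain
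$$s\cdot T(x)\le\log\int e^{s\cdot y}\nu_x\le\Delta+s\cdot T_0(x)+\frac{|s|^2}{2m}.$$
The choice $s=m(T(x)-T_0(x))$ gives $|T(x)-T_0(x)|\le\sqrt{2\Delta/m}$. Therefore
$$|x^{k+1}-z^*|\le q|x^k-z^*|+\sqrt{2\Delta/m},$$
and (25) follows by induction. □

For example, let $G_0$ be a Gaussian density whose covariance matrix has largest eigenvalue $\sigma^2$, and take $\alpha_0=1/2$. Then $z^*$ is its mode, $m=\sigma^{-2}$ and $q\le48/49$, whatever the dimension and the condition number. The iterates approach the ball of radius $49\sigma\sqrt{2\Delta}$ around $z^*$ at this rate. All global maximizers of $G$ lie in the concentric ball of radius $\sigma\sqrt{2\Delta}$.

## 4. Examples and comparisons

### 4.1. Sharpness of the exponent and of the number of steps

Our first example is a function on a thin truncated cone.

**Theorem 4.1.** *For every $n\ge1$ and $p>2/(2n-1)$, there are a bounded, compactly supported $G$ with $G^{-p}$ convex and a mass $\alpha$ for which $T$ is not nonexpansive.*

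**Proof.** Put $a=2/p$ and $b=2n-2$, so that $0<a<b+1$. For a parameter $s>0$ let
$$W(t)=1+s(t-1),\qquad\varphi(t)=t^{n-1}W(t)^{-1/p}.$$
Then $\varphi^{-2}=W^at^{-b}$, and
$$(\varphi^{-2})''(1)=a(a-1)s^2-2abs+b(b+1).$$
If $a\le1$, this is negative for large $s$ (when $a=1$ we have $b>0$). If $a>1$, its value at $s=b/(a-1)$ is $b(a-b-1)/(a-1)<0$. Fix such an $s$, and a short compact interval $J$ around 1 on which $t$ and $W$ are positive and $\varphi^{-2}$ is strictly concave.

By the second part of Lemma 3.3, the map $T$ for the measure $\varphi1_J\,dt$ strictly increases the distance between two points, for a suitable $\alpha$. This settles $n=1$.

For $n\ge2$, define
$$G_\eta(t,z)=\frac{W(t)^{-1/p}}{\omega_{n-1}\eta^{n-1}}\qquad\text{for }t\in J,\ z\in\mathbb R^{n-1},\ |z|\le\eta t,$$
and $G_\eta=0$ elsewhere. Then $G_\eta^{-p}$ is convex. As $\eta\to0$, the measures $G_\eta\,dy$ converge weakly to $\varphi1_J\,dt$ on the first axis. By Lemma 3.1, the strict increase persists for small $\eta$. □

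The second example is a gentle exponential slope. It shows that Theorem 3.3 is optimal in both parameters.

**Theorem 4.2.** *Let $n\ge1$, $0<\theta\le1/12$ and $0<\varepsilon\le1/8$. There are a log-concave $G$ on $\mathbb R^n$ and an initial point such that $V(x^k)>(1+\varepsilon)V_*$ for all $k\le1/(32\theta^2\varepsilon)$.*

**Proof.** First let $n=1$. Take $G(t)=e^{-\lambda t}$ on $[0,1]$, with $\lambda=8\varepsilon\le1$, and take $x^0=1/2$. Since $G\ge1/e$ on $[0,1]$ and $\alpha\le\theta$, we have $d(x)\le e\theta/2<1/8$ for $x\in[1/8,1/2]$. For these $x$, integration by parts gives
$$0\le x-T(x)=\frac\lambda2\int\big(d(x)^2-(t-x)^2\big)\nu_x(t)\,dt\le\lambda\theta^2.$$
Hence $x^k\in[1/4,1/2]$ for all $k\le1/(32\theta^2\varepsilon)$.

For $0<s\le\alpha$, let $d_s(x)$ be the radius of the interval of mass $s$ around $x$. Then
$$\sinh(\lambda d_s(x))=\tfrac12\lambda s\,e^{\lambda x},\qquad V(x)=\frac1\alpha\int_0^\alpha d_s(x)^2\,ds.$$
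Since $u\coth u\le2$ on $(0,1]$, the derivative of $\log d_s(x)$ in $x$ is at least $\lambda/2$ on $[1/8,1/2]$. For the indices above this gives
$$V(x^k)\ge e^{\lambda/8}V(1/8)>(1+\varepsilon)V(1/8)\ge(1+\varepsilon)V_*.$$

For $n\ge2$, multiply $G$ by the uniform probability density on a small ball around the origin of $\mathbb R^{n-1}$. By Lemma 3.1, the finitely many strict inequalities between $V(x^k)$ and $(1+\varepsilon)V(1/8,0)$ persist. □

### 4.2. Comparison with other neighbourhoods

Integration is easier over boxes than over balls, and the implementation in [20] uses boxes. It is therefore natural to ask whether the shape matters. For an origin-symmetric convex body $K$, let $T_K(x)$ be the centre of gravity of $G$ on $x+dK$, where $d$ is the least number for which this set has mass $\alpha$.

**Theorem 4.3.** *Let $n\ge2$, let $K$ be an origin-symmetric convex body, and let $0<\varepsilon<1$. Consider pairs $(G,\alpha)$ such that*
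$$\{G\ge(1-\varepsilon)M\}\ \text{contains a homothetic copy of }K\text{ of mass at least }\alpha.\tag{26}$$

*(a) If $K$ is an ellipsoid, then for every such pair with $G$ admissible, every orbit of $T_K$ converges to a point where $G\ge(1-2\varepsilon)M$.*

*(b) If $K$ is not an ellipsoid, there is such a pair for which $T_K$ has an attracting fixed point where $G\le\varepsilon M$. The function $G$ can be taken positive, smooth and concave on a convex body, and zero outside it.*

**Proof.** The iteration commutes with invertible linear changes of variables applied to both $G$ and $K$. So (a) follows from Theorem 3.2.

For (b), write $\mathbb E$ for the average over $y\in K$. After a linear change of variables, $\mathbb E[yy^{\mathsf T}]=I$. Since $K$ is not a ball, it is not invariant under all reflections. Choose orthonormal coordinates $y=(z,t)\in\mathbb R^{n-1}\times\mathbb R$ in which $K$ is not invariant under $t\mapsto-t$.

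The midpoint of the vertical chord above $z$ is continuous on the interior of the projection of $K$, and is not identically zero there. Hence there is a smooth, compactly supported function $g(z)$ with $\mathbb E[t\,g(z)]=-2$. Put $b=\mathbb E[z\,g(z)]$ and
$$f(z,t)=\frac\Lambda2|z|^2+\sqrt{1+t^2}+g(z)-b\cdot z+2t.$$
For large $\Lambda$ this function is convex, and $\partial_tf\ge1$ everywhere. The first two terms are even, so
$$\mathbb E[y f(y)]=(b,-2)+(-b,2)=0.\tag{27}$$

Consider the matrix $A=\mathbb E[y\,\nabla f(y)^{\mathsf T}]$. It has the form $\Lambda\Pi+A_0$, where $\Pi$ is the orthogonal projection onto $\{t=0\}$ and $A_0$ does not depend on $\Lambda$. The last diagonal entry of $A_0$ is $\mathbb E[t^2/\sqrt{1+t^2}]>0$. We may therefore fix $\Lambda$ so large that $A+A^{\mathsf T}$ is positive definite.

Choose $R$ with $2K\subset B(0,R)$. For $L\ge R$ and $\eta>0$, let
$$D=\{(z,t):|z|\le R,\ -L\le t\le R\},\qquad G=(1-\eta f)1_D,\qquad\alpha=\int_KG.$$
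Since $f$ increases in $t$, we have $G\ge1/2$ on $D$ for all sufficiently small $\eta$, uniformly in $L$. The function $G$ is smooth and concave on $D$.

For $x$ near zero, the scale $d=d(x)$ and the next iterate are given by
$$d^n\big(1-\eta\,\mathbb Ef(x+dy)\big)=1-\eta\,\mathbb Ef(y),\qquad T_K(x)=x-\frac{\eta d\;\mathbb E[yf(x+dy)]}{1-\eta\,\mathbb Ef(x+dy)}.$$
These formulas do not involve $L$. For small $\eta$, the implicit function theorem shows that $d$ is smooth near zero, with $d(0)=1$ and $\nabla d(0)=O(\eta)$. By (27),
$$T_K(0)=0,\qquad DT_K(0)=I-\eta A+O(\eta^2).$$
Fix $\eta$ so small that $\|DT_K(0)\|<1$. Then the origin is an attracting fixed point for every $L$.

Finally, let $L\to\infty$. Since $\partial_tG\le-\eta$, the maximum is attained on the face $t=-L$, and $M\ge G(0)+\eta L\to\infty$. The gradient of $G$ on $D$ is bounded independently of $L$. So $G\ge M-O(1)$ on the part of $D$ where $t\le-L+2R$, and this part contains a translate of $K$. The numbers $\alpha$ and $G(0)$ do not depend on $L$. Hence (26) holds and $G(0)\le\varepsilon M$ for large $L$. □

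In this example the algorithm comes to rest on a slope, although the objective has no critical point at all. This happens already for squares in the plane. The theorem concerns a fixed shape and a fixed mass, so it does not cover the rules of [20, Section 2.3] that change the side lengths and the mass during the run.

## 5. Conclusion

When $G$ is bounded and integrable and $G^{-2/(2n-1)}$ is convex, the conditional moment algorithm is a proximal point method, and this exponent is sharp. The whole sequence then converges from any initial value. For log-concave objectives, the second conditional moment is minimized at a sharp rate that does not depend on the dimension or the starting point. For strongly log-concave objectives the convergence is linear, and bounded perturbations of the logarithm add only an explicit error. These results account, in those classes, for the robustness observed in [20]. Both ingredients of the original method are needed: a fixed radius destroys nonexpansiveness, and any symmetric convex shape other than an ellipsoid can trap the iteration on a concave objective.
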